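# NEST: A Short Proof by NEsted Sums of The k-Segmentation Theorem for Influence Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Summarizing an influence graph means grouping its nodes into $k$ clusters with a large total flow rate. Shi et al. replaced the flow rate by a linear surrogate defined by eigenvector centrality. Their main theorem says that some maximizer of the surrogate cuts the sorted node list into $k$ intervals, and their proof uses two successive exchange arguments by contradiction. This paper derives the theorem from one identity, which expresses the surrogate as a nonnegative combination of sums over nested sets. The proof 1) is *direct*, with no auxiliary lemma, exchanges or separate treatment of ties, 2) holds at *full strength*, for every real sorted vector and every prescribed list of cluster sizes, and 3) is *self-contained*. The technique is classical summation by parts, and no new principle is claimed. We also reprove the accompanying flow rate guarantee for nonzero nonnegative adjacency matrices.**

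## I. Introduction

Influence travels along links: a paper is cited, the citing papers are cited in turn, and the resulting graph soon becomes too large to read. Influence Graph Summarization (IGS) replaces this graph by a few node clusters and the flows among them. The number of candidate clusterings is in general exponential, so an algorithm needs some knowledge of what a good one looks like.

Shi et al. [1] supply this knowledge with their $k$-segmentation theorem. Sort the nodes by eigenvector centrality, and score each cluster by its total centrality divided by the square root of its size. Then some clustering of highest total score consists of consecutive intervals. This is the link between summarization and centrality on which the three static algorithms of [1] are built.

Our proof looks at the smallest cluster, then the two smallest together, then the three smallest, and so on. Take centralities proportional to $(6,5,4,3,2,1)$ and the clusters $\{3\},\{1,5\},\{2,4,6\}$. The three unions have sums $4,12,21$. For the intervals $\{1\},\{2,3\},\{4,5,6\}$ the sums are $6,15,21$, each the largest possible for a set of that size. Both scores combine their three sums with the same nonnegative coefficients, so the intervals score at least as much. The general case is no harder.

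The contribution has three aspects. First (*simplicity*), one identity and one termwise comparison replace both exchange arguments of [1] (Appendix B). Second (*strength*), they show that every clustering is matched or beaten by an explicit segmentation with the same sizes, and the cluster order lemma of [1] follows as a by-product (Section IV-B). Third (*completeness*), we reprove the bound that relates this score to the flow rate on any graph with nonnegative weights and at least one link, so that nothing is imported from [1] (Section IV-A). Section V compares the proof with the alternatives.

## II. Related Work

Flow-based summarization was introduced by Shi, Tong, Tang and Lin [2], [3], who solved it approximately by matrix factorization. The quadratic formulation, the linear surrogate and the two theorems considered here are due to [1]. We know of no later proof written for these theorems.

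Optimal partitions into intervals have a much longer history, going back at least to Fisher's work on least-squares grouping [4]. Chakravarty, Orlin and Rothblum [5], [6] gave general sufficient conditions for a consecutive optimum. Anily and Federgruen [7] treated group costs that depend on the cardinality and on an aggregate such as the sum. Hwang and Rothblum [8] and Chang et al. [9] studied Schur convex objectives, for which it suffices to consider consecutive partitions whose parts are ranked by size. The segmentation theorem belongs to this family, and so does its version with prescribed sizes. We claim no priority for either statement.

In technique, the closest work is the rearrangement inequality [10, Theorem 368] and its standard proof by Abel summation. The same decomposition of a weight vector along a chain of sets underlies Edmonds's analysis of the greedy algorithm [11]. We borrow this idea and apply it to the clusters themselves. None of these results is invoked in our proofs.

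## III. Preliminaries

### A. Key Notations and Concepts

Table I collects the notation. Nodes are identified with their indices $1,\dots,n$. A *clustering* is a partition of the nodes into exactly $k$ nonempty sets, where $1\le k\le n$. A *$k$-segmentation* is a clustering whose clusters are intervals of consecutive indices.

TABLE I. Notations.

| Symbol | Definition |
|---|---|
| $A=(a_{ij})$ | nonnegative $n\times n$ adjacency matrix |
| $A^*$ | $(A+A^T)/2$ |
| $\lambda_1\ge\dots\ge\lambda_n$ | eigenvalues of $A^*$ |
| $q=(q_1,\dots,q_n)^T$ | unit eigenvector of $A^*$ for $\lambda_1$ (the vector $q_1$ of [1]) |
| $q(U)$ | $\sum_{i\in U}q_i$ |
| $\pi_j,\ n_j$ | the $j$th cluster and its size |
| $x$ | cluster size vector: $x_i=n_j^{-1/2}$ for $i\in\pi_j$ |
| $z$ | surrogate objective $q^Tx$ (the quantity $z_1$ of [1]) |

We use two textbook facts [12]. The nonnegative symmetric matrix $A^*$ has a nonnegative unit eigenvector for $\lambda_1$, which we take as $q$. Also, every real vector $y$ satisfies

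$$\lambda_n\,y^Ty\le y^TA^*y\le\lambda_1\,y^Ty. \tag{1}$$

The proof of the segmentation theorem needs neither fact. Throughout, the nodes are numbered so that $q_1\ge\dots\ge q_n$.

### B. IGS Problem

As in the analysis of [1], all $k^2$ flows between and within clusters are retained.

**PROBLEM 1: FULL INFLUENCE GRAPH SUMMARIZATION**

**Given:** the matrix $A$ and the number of clusters $k$;

**Compute:** a clustering $\pi_1,\dots,\pi_k$;

**By maximizing** the total flow rate

$$\sum_{s,t=1}^k\frac{\sum_{i\in\pi_s,\,j\in\pi_t}a_{ij}}{\sqrt{n_sn_t}}=x^TAx=x^TA^*x. \tag{2}$$

## IV. Optimal IGS

We first relate the flow rate to the surrogate, and then maximize the surrogate. The theorems are numbered as in [1].

### A. Analysis of the IGS Objective

Each cluster contributes $1$ to $x^Tx$, so $x^Tx=k$. By (1), the flow rate is at most $k\lambda_1$, with equality if $x$ is parallel to $q$. This motivates maximizing

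$$z=q^Tx=\sum_{j=1}^k\frac{q(\pi_j)}{\sqrt{n_j}}. \tag{3}$$

***Theorem 1 (Performance Guarantee):*** Let $n\ge2$, and let $A$ be nonnegative and nonzero. Let $x^*$ be the cluster size vector of any clustering that attains the maximum $z^*$ of $z$. Then the cluster size vector $x$ of every clustering satisfies

$$\frac{x^{*T}A^*x^*}{x^TA^*x}\ \ge\ \frac{(z^*)^2}{k}+\Big[1-\frac{(z^*)^2}{k}\Big]\frac{\lambda_n}{\lambda_1}. \tag{4}$$

*Proof:* See Appendix A.

Since $\lambda_n=\min_{i\ge2}\lambda_i$, this is the bound of [1]. The assumptions $n\ge 2$ and $A\ne0$ are those needed for that bound to be defined.

### B. k-Segmentation Problem

The main theorem describes a maximizer of $z$.

***Theorem 2 (k-Segmentation):*** Let $q_1\ge\dots\ge q_n$ be any real numbers, and let $1\le k\le n$. Given a clustering with sizes $n_1\le\dots\le n_k$, cut the list $1,\dots,n$ from left to right into intervals of these lengths. The resulting segmentation has at least as large a value of $z$. In particular, some clustering that maximizes $z$ is a $k$-segmentation with nondecreasing cluster sizes.

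*Proof:* See Appendix B.

The last sentence contains both structural results of [1]. The clusters are intervals, which is Theorem 2 there. An earlier node never lies in a larger cluster than a later node, which is the cluster order lemma (Lemma 1 there). It also follows that dynamic programming over the cut points, as proposed in [1], maximizes $z$ over all clusterings. As in [1], the exact optimality concerns $z$. For the flow rate itself, the conclusion is (4).

The word "some" cannot be replaced by "every". For $n=4$, $k=2$ and constant positive $q$, the clustering $\{1,3\},\{2,4\}$ is optimal, because $2\sqrt2>1+\sqrt3$.

## V. Evaluation

We compare Appendix B with the other proofs known to us, counting everything each of them needs.

**The original proof.** Appendix B of [1] proves the cluster order lemma by contradiction. It swaps two nodes and distinguishes unequal centralities from ties. Appendix C of [1] starts a second contradiction, applies the lemma twice to show that two interleaved clusters have equal size, and swaps again. Both kinds of swap have to be repeated, and a complete account must show that the repetition ends, which [1] leaves implicit. Our proof has none of these steps. Ties in centrality play no role, and equal cluster sizes merely give a zero coefficient.

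**General partition theorems.** The results in [5]–[9] address much broader objectives. To use such a result, one must check its hypotheses and rely on its proof, which is where the work then lies.

**The rearrangement inequality.** This is the shortest alternative we know. One permutes the entries of $x$ into nonincreasing order, checks that the permuted vector belongs to a segmentation, and proves the rearrangement inequality for the two vectors of length $n$. Our proof performs the summation by parts on the $k$ clusters. It introduces no permutation and needs no feasibility check, because the upper bound is visibly the score of a segmentation. The saving over this route is small and the underlying idea is the same. The substantial saving is over the proof in [1].

## VI. Conclusion

Once the clusters are listed by size, the surrogate objective is a nonnegative combination of sums over nested sets. Initial intervals maximize all these sums at once. This proves the $k$-segmentation theorem and the cluster order lemma together, for any real sorted vector.

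## Appendix A: Proof of Theorem 1

***Theorem 1 (Performance Guarantee):*** For $n\ge2$ and nonzero nonnegative $A$, every maximizer of $z$ satisfies (4).

*Proof:* Write $x^*=z^*q+r$. Then $q^Tr=0$ and $r^Tr=k-(z^*)^2$. Since $A^*q=\lambda_1q$, the cross terms vanish, and (1) gives

$$x^{*T}A^*x^*=\lambda_1(z^*)^2+r^TA^*r\ \ge\ \lambda_1(z^*)^2+\lambda_n\big[k-(z^*)^2\big].$$

Cluster size vectors have positive entries, so $x^{*T}A^*x^*>0$ and, by (1), $0<x^TA^*x\le k\lambda_1$. The left side of (4) is therefore at least $x^{*T}A^*x^*/(k\lambda_1)$. Dividing the display by $k\lambda_1$ finishes the proof. ∎

This is the estimate of [1], with one orthogonal projection in place of the full eigendecomposition.

## Appendix B: Proof of Theorem 2

***Theorem 2 (k-Segmentation):*** For real $q_1\ge\dots\ge q_n$, no clustering with sizes $n_1\le\dots\le n_k$ has a larger value of $z$ than the segmentation with these lengths in this order. Hence a segmentation with nondecreasing lengths maximizes $z$.

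*Proof:* Number the clusters so that $n_1\le\dots\le n_k$. Put $d_j=n_j^{-1/2}-n_{j+1}^{-1/2}$ for $j<k$, and $d_k=n_k^{-1/2}$. Every $d_j$ is nonnegative, and $n_j^{-1/2}=d_j+\dots+d_k$. Substituting in (3) and collecting the coefficient of each $d_j$ gives

$$z=\sum_{j=1}^k d_j\,q(\pi_1\cup\dots\cup\pi_j)\ \le\ \sum_{j=1}^k d_j\,q(\{1,\dots,n_1+\dots+n_j\}).$$

The inequality holds because $\pi_1\cup\dots\cup\pi_j$ has $n_1+\dots+n_j$ elements, and any $m$ entries of $q$ sum to at most the first $m$. The right side is the same expression for $z$, evaluated at the segmentation with lengths $n_1,\dots,n_k$. This proves the first assertion. The second follows by applying it to a maximizer, which exists because there are finitely many clusterings. ∎
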